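# The Curse of Unrolling for Krylov Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds on the curse of unrolling concern contractions or iterations with fixed coefficients. Krylov solvers are neither, and their unrolled derivatives can be exponentially wrong. We show that for the classical unrestarted methods this failure is rare. Suppose the matrix and right-hand side depend affinely on a parameter that carries Gaussian noise of size $\sigma$. With probability $1-\delta$, the Jacobian obtained by unrolling $k$ steps of CG, MINRES, GMRES, FOM, BiCG or CGS solves the sensitivity equation with a residual at most $Ck^2/(\sigma\delta)$ times the solver's own. The constant is absolute: it depends on neither the dimension, the number of parameters, nor the spectrum. The order $k^2$ is sharp, and QMR and TFQMR obey a cubic bound. In contrast, the factor can be exponential for BiCGStab. For restarted GMRES with any sufficiently large restart length, we construct a matrix and an open set of right-hand sides on which the iterates converge linearly while the Jacobians diverge exponentially, however late differentiation starts.

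## 1 Introduction

Hyperparameter optimization, kernel learning and PDE-constrained design often minimize an outer loss $\ell(x^\star(u),u)$, where the inner variable solves a linear system
$$A(u)\,x=b(u),\qquad u\in\mathbb R^p. \tag{1}$$
The outer gradient requires the Jacobian $Dx^\star(u)$. Given an approximate solution $x_k$, implicit differentiation estimates it by solving the *sensitivity equation*
$$A\,J=Db-(DA)\,x_k. \tag{2}$$
Unrolling instead differentiates the solver and returns $Dx_k$.

The residual $r_k=b-Ax_k$ connects the two approaches. Its derivative is
$$Dr_k=Db-(DA)\,x_k-A\,Dx_k,$$
which is exactly the residual of $Dx_k$ in (2). We call
$$\gamma_k(u):=\frac{\|Dr_k(u)\|_F}{\|r_k(u)\|}$$
the *curse factor*. It measures how far the derivative lags behind the iterate.

For a contraction with rate $\rho$, Mehmood, Knoll and Ochs [14] bound the derivative error by $O(k\rho^k)$. They trace the curse of unrolling to the factor $k$, and propose truncation and warm-starting as remedies. Large systems (1), however, are usually solved by Krylov methods, whose coefficients are ratios of inner products of the data. No contraction controls the derivatives of these coefficients. Asymptotic results do not help either, because a method such as CG terminates in finitely many steps and is normally stopped long before then.

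In the worst case, $\gamma_k$ is exponential even for CG on a well-conditioned matrix (Example 4). We determine for which solvers this can happen on a substantial set of parameters.

### 1.1 Contributions

(i) We prove a non-asymptotic, dimension-free polynomial bound on the curse factor of unrestarted Krylov methods, including those for nonsymmetric systems (Theorem 5). We show that its order is sharp (Theorem 6) and treat analytic data for CG and GMRES (Theorem 7).

(ii) We show that restarted GMRES can converge while its derivatives diverge on an open set, and that truncation cannot repair this (Theorem 8).

(iii) We show that BiCGStab has an exponential curse, although CGS and TFQMR, which use the same BiCG polynomials, do not (Theorem 10).

(iv) We deduce that under warm-starting, the usual residual stopping test also certifies the derivative with high probability (Corollary 11).

| Solver | Curse factor at a randomly perturbed parameter |
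|---|---|
| Fixed coefficients | $O(k)$ |
| CG, MINRES, GMRES, FOM, BiCG | $O(k^2)$, sharp |
| CGS | $O(k^2)$ |
| QMR, TFQMR | $O(k^3)$ |
| BiCGStab | $O(3^k)$, and $\Omega(2^k)$ occurs |
| Restarted GMRES | can be exponential, with divergent Jacobians |

### 1.2 Related Work

**Unrolling of Fixed-Point Iterations:** Convergence of derivatives goes back to Gilbert [5] and Griewank et al. [8]. A lag proportional to $k$ is analyzed in [9]. Scieur et al. [16] named the curse and bounded it for quadratic problems, using residual polynomials that do not depend on the parameter. Truncation is studied in [1, 14].

**Differentiation of Krylov Methods:** Gratton et al. [6] analyze the Jacobian of a CG iterate with respect to the right-hand side. Christianson [2] shows that a suitably modified differentiated CG is exact at termination. Hückelheim and Hovland [10] point out the lack of a theory for nonsymmetric solvers. In their experiments, unrolled TFQMR works well and unrolled BiCGStab is erratic. Restarted GMRES does well overall, but its derivative diverges on both matrices they examine in detail. We know of no earlier polynomial bound on the curse factor for these methods.

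**Prescribed Behavior of GMRES:** Residual norms along one run can be prescribed, with or without restarts [7, 19]. Embree [3] exhibits sensitive dependence of restarted GMRES on the initial residual. Our construction controls the restart map on an open set.

**Logarithmic Derivatives:** Lemma 3 combines an inequality of Macintyre and Fuchs [13] with the Gaussian rotation argument that Kane [11] used for scalar polynomials. We adapt it to vector-valued rational maps.

### 1.3 Notation

Vectors lie in $\mathbb R^N$ or $\mathbb C^N$, and $\langle v,w\rangle=v^*w$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The matrix $(DA)x$ has columns $(\partial_iA)x$. Lebesgue measure is written $|\cdot|$. The constants $c,C>0$ are absolute unless stated otherwise. Arithmetic is exact throughout.

## 2 Preliminaries

**Assumption 1.** The entries of $A(u)$ and $b(u)$ are polynomials in $u\in\mathbb R^p$ of degree at most $d\ge1$. The initial point $x_0$ does not depend on $u$.

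### 2.1 The Solvers

We describe the methods through their residuals; see [15] for the recurrences. Iterations with fixed coefficients, such as gradient descent, heavy-ball and Chebyshev, have $r_k=\phi_k(A)r_0$ for a fixed polynomial $\phi_k$ of degree at most $k$.

**Projection Methods:** Here $r_k=\phi_k(A)r_0$, where $\deg\phi_k\le k$, $\phi_k(0)=1$ and $r_k\perp w_1,\dots,w_k$. The test vectors are

- $w_i=A^{i-1}r_0$ for CG and FOM;
- $w_i=A^ir_0$ for MINRES and GMRES;
- $w_i=(A^*)^{i-1}\tilde r$ for BiCG, where the shadow vector $\tilde r$ is $r_0$ or a constant.

Cramer's rule gives $\phi_k=\tilde\phi_k/\tilde\phi_k(0)$, where
$$\tilde\phi_k(\lambda)=\det\begin{pmatrix}1&\lambda&\cdots&\lambda^k\\ \langle w_1,r_0\rangle&\langle w_1,Ar_0\rangle&\cdots&\langle w_1,A^kr_0\rangle\\ \vdots&\vdots&&\vdots\\ \langle w_k,r_0\rangle&\langle w_k,Ar_0\rangle&\cdots&\langle w_k,A^kr_0\rangle\end{pmatrix}. \tag{3}$$

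**Product Methods:** Let $\phi_k$ be the BiCG polynomials. CGS has $r_k=\phi_k(A)^2r_0$. BiCGStab [18] has $r_k=\psi_k(A)\phi_k(A)r_0$, where $\psi_0=1$ and
$$\psi_{j+1}(\lambda)=(1-\omega_j\lambda)\psi_j(\lambda),\qquad \omega_j=\frac{\langle As_j,s_j\rangle}{\|As_j\|^2},\qquad s_j=\psi_j(A)\phi_{j+1}(A)r_0. \tag{4}$$

**Smoothed Methods:** With the standard weights and no look-ahead, QMR and TFQMR have
$$r_k=\frac{\sum_{j\le k}\|v_j\|^{-2}v_j}{\sum_{j\le k}\|v_j\|^{-2}}, \tag{5}$$
see [4, 20]. For QMR, $v_j=\phi_j(A)r_0$. For TFQMR, $v_{2j}=\phi_j(A)^2r_0$ and $v_{2j+1}=\phi_j(A)\phi_{j+1}(A)r_0$.

Let $\Omega_k$ be the open set on which the denominators defining $r_k$ are nonzero. It contains every parameter at which the usual recurrences perform $k$ steps without breakdown. We set $\gamma_k=0$ outside $\Omega_k$ and use the convention $0/0=0$.

### 2.2 Degree and Sensitivity

A vector-valued map has *degree at most $\Delta$* if it equals $P/Q$ for a vector polynomial $P$ and a scalar polynomial $Q$, both of degree at most $\Delta$.

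Following a Krylov recurrence step by step only gives an exponential bound on the degree. Formula (3) shows that almost all of this growth cancels.

**Lemma 2.** Under Assumption 1, $r_k$ has degree at most $Cd(k+1)^\nu$ on $\Omega_k$, where

- $\nu=1$ for fixed coefficients;
- $\nu=2$ for the projection methods and CGS;
- $\nu=3$ for QMR and TFQMR.

For BiCGStab, the degree is at most $Cd\,3^k$.

*Proof.* See Appendix A.1.

The degree alone controls relative sensitivity at a random point.

**Lemma 3.** Let $R$ be a rational map from $\mathbb R^p$ to $\mathbb C^N$ of degree at most $\Delta$, and let $u\sim\mathcal N(u_0,\sigma^2I)$. For every $y>0$,
$$\mathbb P\big(\|DR(u)\|_F>y\|R(u)\|\big)\le \frac{C\Delta}{\sigma y}.$$

*Proof.* See Appendix A.2.

## 3 A Polynomial Curse

We first show that some parameters must be excluded.

**Example 4.** Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_{N-1},6)$ with distinct $\lambda_i\in[1,2]$. Take $b(u)=(1,\dots,1,u)$ and $x_0=0$. The last entry of the CG residual is $\phi_k(6)u$. At $u=0$ and for $k\le N-2$, the $k$ zeros of $\phi_k$ lie in $[1,2]$. Hence $\|Dr_k(0)\|\ge|\phi_k(6)|\ge2^k$, although $r_k(0)$ decays geometrically.

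### 3.1 The Main Bound

**Theorem 5 (Polynomial Curse).** Suppose Assumption 1 holds, and consider a method with exponent $\nu$ from Lemma 2. Let $u\sim\mathcal N(u_0,\sigma^2I)$, with $u_0$ and $\sigma>0$ arbitrary. For each $k$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\gamma_k(u)\le \frac{Cd\,(k+1)^\nu}{\sigma\delta}. \tag{6}$$
On this event, if $u\in\Omega_k$ and $A(u)$ is invertible, then
$$\|Dx_k-Dx^\star\|_F\le\Big(\frac{Cd\,(k+1)^\nu}{\sigma\delta}\,\kappa+\|A^{-1}\|M\Big)\|x_k-x^\star\|. \tag{7}$$
Here $\kappa=\|A\|\|A^{-1}\|$ and $M=\|\sum_i(\partial_iA)^*\partial_iA\|^{1/2}$, and all quantities are evaluated at $u$.

*Proof.* See Appendix A.3.

**Remark.**

(i) The right side of (7) contains the actual error of the run. Any convergence estimate for the solver therefore transfers to its Jacobian, including superlinear estimates and estimates for clustered spectra. For CG on a positive definite system, the Jacobian error is $O\big(k^2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k\big)$.

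(ii) The parameter may be the data $(A,b)$ itself, restricted to any linear subspace such as a symmetry or sparsity pattern. Then $d=1$, and (6) bounds the derivative with respect to all entries at once. By the chain rule, it covers every differentiable parameterization within that subspace, provided the noise is added to the data.

### 3.2 Sharpness

The first statement below shows that the order $k^2/(\sigma\delta)$ cannot be improved for any projection method. The second shows that the factor $k^2$ also occurs with constant probability, on matrices of condition number one.

**Theorem 6 (Sharpness).** Let $x_0=0$.

(i) Let $A(u)=\operatorname{diag}(u_1,\dots,u_{k+1})$ and $b=\mathbf 1$, and let $u\sim\mathcal N(a\mathbf 1,\sigma^2I)$ for any $a\in\mathbb R$. For every projection method, with $\tilde r=r_0$ in BiCG,
$$\liminf_{y\to\infty}\ y\,\mathbb P(\gamma_k>y)\ge\frac{k(k+1)}{\sigma\sqrt{2\pi}}.$$

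(ii) Let $k=2n$, and let $S_n$ be the cyclic shift on $\mathbb C^n$. For $u\in\mathbb C=\mathbb R^2$, set $A(u)=uS_n\oplus\bar uS_{n+1}$ and $b=e_1\oplus e_1$. Then GMRES has
$$\|r_k(u)\|=\frac{2\,|\sin(n(n+1)\arg u)|}{\sqrt{2n+1}}$$
for almost every $u$. If $u\sim\mathcal N(0,\sigma^2I)$, then $\gamma_k\ge k^2/(8\sigma)$ with probability at least $0.4$.

*Proof.* See Appendix A.4.

### 3.3 Analytic Data

Kernel matrices and preconditioned operators often depend analytically on the parameter. For them, the degree can be replaced by a quantity observed during the run.

**Theorem 7 (Analytic Data).** Let $p=1$ and let $x_0$ be constant. Suppose $A$ and $r_0$ are holomorphic on the disc $|u|<10$, with norms at most $1$ there, and that $\|A^{-1}\|\le\kappa$ on $[-1,1]$. Consider GMRES, or consider CG with $A$ Hermitian positive definite on $[-1,1]$. For each $k\ge1$ and $\delta\in(0,1)$,
$$\gamma_k(u)\le\frac{Ck}{\delta}\Big(k\log(2\kappa)+\log_+\frac1{\|r_k(u)\|}\Big)$$
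holds outside a subset of $[-1,1]$ of measure at most $\delta$.

*Proof.* See Appendix A.5.

Other complex neighborhoods of an interval reduce to this normalization by subdividing and rescaling.

## 4 An Exponential Curse

Restarting, and the local minimization in (4), destroy the cancellation behind Lemma 2. We now show that the conclusion of Theorem 5 fails with it.

### 4.1 Restarting and Truncation

In this subsection, $k$ counts cycles of GMRES($m$), the parameter is $b$, and $x_0=0$. Following [14], we allow a late start. The matrix $J_{T,k}$ is obtained by running $T$ cycles, treating $x_T$ as a constant, and differentiating the next $k$ cycles. Thus $J_{0,k}=Dx_k$, and the exact Jacobian is $A^{-1}$.

**Theorem 8 (Divergence under Restarting).** For every $\rho\in(0,1)$ and $\beta>1$, there is an $m_0$ with the following property. For each $m\ge m_0$, there are a real matrix $A$ of size $m+1$ with $I-A$ nilpotent, a nonempty open cone $\mathcal B$, and constants $c,C>0$ depending on the construction, such that GMRES($m$) satisfies
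$$\|x_k-x^\star\|\le C\rho^k\|b\|,\qquad \|J_{T,k}-A^{-1}\|\ge c\,\beta^k$$
for all $b\in\mathcal B$ and all $T,k\ge0$.

*Proof.* See Appendix A.7.

Thus no linear rate per cycle guarantees convergence of the Jacobians. Since the lower bound is uniform in $T$, no truncation schedule makes the derivative error tend to zero.

The proof programs a chaotic map into the solver. Identify $\mathbb R^{m+1}$ with the power series in $z$ modulo $z^{m+1}$, and let $\mathcal S(f)$ be the sum of the coefficients of $1,z,\dots,z^m$ in $f$. For $r(0)>0$, define
$$\Psi(r)=\mathcal S(\log r).$$
When $A$ is multiplication by $1-z$, a cycle sends $r$ to a multiple of the gradient of $\Psi$, taken in the inner product used by GMRES. The next lemma shows that this single function contains every polynomial potential.

**Lemma 9.** Let $P$ be a real homogeneous polynomial of degree $s\ge2$ in $y=(y_0,\dots,y_l)$. For all sufficiently large $m$, there is an injective linear map $V:\mathbb R^{l+1}\to\mathbb R^{m+1}$ such that $(Vy)(0)=y_0$ and
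$$\Psi(Vy)=\log y_0+P(y)/y_0^s\qquad(y_0>0).$$

*Proof.* See Appendix A.6.

### 4.2 BiCGStab

Lemmas 2 and 3 give $\gamma_k\le Cd\,3^k/(\sigma\delta)$ for BiCGStab, with probability at least $1-\delta$. Exponential growth does occur.

**Theorem 10 (Exponential Curse of BiCGStab).** For every sufficiently large $k$, there are a real affine family $A(u)$, $u\in\mathbb R$, and a constant vector $b$ with the following properties. For $u\in[2,8]$, we have $\|I-A(u)\|\le1/2$, and BiCGStab with $x_0=0$ and $\tilde r=r_0$ performs $k$ steps without breakdown. For $u\sim\mathcal N(5,1)$,
$$\mathbb P\big(u\in[2,8]\text{ and }\gamma_k(u)\ge c\,2^k\big)\ge\tfrac12.$$

*Proof.* See Appendix A.8.

## 5 Warm-Starting & Stopping Criteria

The bilevel algorithm in [14] warm-starts the inner solver and stops it by a test on the iterates alone. Such a test need not control the derivative: an exact warm start has zero residual but carries no derivative information. A random perturbation of the parameter removes this difficulty.

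**Corollary 11.** In the setting of Theorem 5, with probability at least $1-\delta$,
$$\|Dr_k\|_F\le\frac{Cd\,(k+2)^{\nu+1}\log^2(k+2)}{\sigma\delta}\,\|r_k\|$$
holds simultaneously for all $k\ge0$ with $u\in\Omega_k$.

*Proof.* See Appendix A.3.

Suppose an outer iteration proposes $u_0$, adds fresh Gaussian noise, and starts the solver from the previous inner solution. Conditionally on the past, Corollary 11 applies at any stopping index. Stopping when $\|r_k\|\le\tau$ therefore also solves (2), up to a residual of $\tau/(\sigma\delta)$ times a polynomial in $k$. No contraction rate, Lipschitz constant or truncation index is needed.

## 6 Conclusion

For the classical unrestarted Krylov methods, the curse of unrolling is polynomial at most parameters, uniformly in the size and spectrum of the system. The reason is that their residuals have low degree in the data. Restarted GMRES and BiCGStab lack this structure and can have an exponential curse on sets of positive measure.

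This division is consistent with the experiments in [10], but we do not claim to explain individual floating-point runs. The restart length in Theorem 8 is large and its matrix is far from normal. Theorem 10 concerns the ratio $\gamma_k$, and the residuals in its example are very small. Whether the exponent $3$ is sharp for QMR and TFQMR remains open.

## A Proofs

### A.1 Proof of Lemma 2

Each inner product in (3) has degree at most $(2k+2)d$ in the real variable $u$. Hence the coefficients of $\tilde\phi_k$ have degree at most $2k(k+1)d$. For a projection method,
$$r_k=P_k/Q_k,\qquad P_k=\tilde\phi_k(A)r_0,\qquad Q_k=\tilde\phi_k(0), \tag{8}$$
which has degree $O(d(k+1)^2)$. The same bound holds for products of two such polynomials, which covers CGS and the vectors $v_j$ in (5). The case of fixed coefficients is immediate.

In (5), write $v_j=\hat P_j/\hat Q_j$ and multiply numerator and denominator by $\prod_{j\le k}\|\hat P_j\|^2$. Both become polynomials of degree $O(d(k+1)^3)$.

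For BiCGStab, write $\psi_j=\tilde\psi_j/\tilde\psi_j(0)$, where the coefficients of $\tilde\psi_j$ are polynomials of degree at most $\Delta_j$. With $\tilde s=\tilde\psi_j(A)\tilde\phi_{j+1}(A)r_0$, we may take
$$\tilde\psi_{j+1}(\lambda)=\big(\|A\tilde s\|^2-\langle A\tilde s,\tilde s\rangle\lambda\big)\tilde\psi_j(\lambda).$$
Thus $\Delta_{j+1}\le3\Delta_j+Cd(j+1)^2$, and $\Delta_k\le Cd\,3^k$. ∎

### A.2 Proof of Lemma 3

**Step 1: a scalar inequality.** For $z_1,\dots,z_n\in\mathbb C$ and $y>0$, we have
$$\Big|\Big\{t\in\mathbb R:\Big|\sum_j\frac1{t-z_j}\Big|>y\Big\}\Big|\le\frac{4\pi n}{y}. \tag{9}$$
This is classical [13], and we include a proof.

Suppose first that all $z_j$ lie in the closed lower half-plane. Then $F(t)=i\sum_j(t-z_j)^{-1}$ has nonnegative real part in the upper half-plane. The rational function
$$G=\frac{2F}{F+y}=1+\frac{F-y}{F+y}$$
has no pole in the closed upper half-plane, and $G(t)=2in/(yt)+O(t^{-2})$ at infinity. Integrating over a large half-disc boundary gives $\int_{\mathbb R}\operatorname{Re}G=2\pi n/y$.

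On the real line $\operatorname{Re}G\ge0$, and $\operatorname{Re}G\ge1$ wherever $|F|\ge y$. This proves (9) with constant $2\pi$ in this case, and conjugation handles the upper half-plane. In general, split the sum into these two parts and use the threshold $y/2$ for each.

**Step 2: reduction to scalars.** Let $g$ be a standard complex Gaussian vector. For nonzero $v,w$,
$$\mathbb P\Big(\frac{|g^*v|}{|g^*w|}\ge\frac{\|v\|}{\|w\|}\Big)\ge\frac12. \tag{10}$$
Indeed, after multiplying $w$ by a phase, a unitary reflection exchanges $v/\|v\|$ and $w/\|w\|$.

If $\xi'\sim\mathcal N(0,I_p)$ and $J$ is a matrix, then $Z=\|J\xi'\|^2$ satisfies $\mathbb EZ=\|J\|_F^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(\|J\xi'\|\ge\|J\|_F/2\big)\ge3/16. \tag{11}$$

**Step 3: rotation.** We may assume $R\not\equiv0$, so that $R(u)$ is defined and nonzero almost surely. Take independent $\xi,\xi'\sim\mathcal N(0,I_p)$, also independent of $g$, and set
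$$f(\theta)=g^*R\big(u_0+\sigma(\xi\cos\theta+\xi'\sin\theta)\big).$$
By rotation invariance, the probability $q$ of the event $|f'(\theta)|>\frac{\sigma y}{2}|f(\theta)|$ does not depend on $\theta$. At $\theta=0$, inequalities (10) and (11) give
$$q\ge\tfrac3{32}\,\mathbb P\big(\|DR(u)\|_F>y\|R(u)\|\big).$$

Put $t=\tan(\theta/2)$. For almost every $(\xi,\xi',g)$, we have $f=q_1(t)/q_2(t)$ with nonzero polynomials of degree at most $2\Delta$. For $|t|\le1$ we have $dt/d\theta\le1$, so
$$|f'/f|\le|q_1'/q_1|+|q_2'/q_2|.$$
By (9), the event occurs on a set of $t\in[-1,1]$ of measure at most $C\Delta/(\sigma y)$. Averaging over $t$ gives $q\le C\Delta/(\sigma y)$. ∎

### A.3 Proofs of Theorem 5 and Corollary 11

Lemmas 2 and 3 give (6). Put $e_k=x_k-x^\star$. Differentiating $r_k=-Ae_k$ gives
$$De_k=-A^{-1}\big(Dr_k+(DA)e_k\big).$$
Since $\|r_k\|\le\|A\|\|e_k\|$ and $\|(DA)e_k\|_F\le M\|e_k\|$, we obtain (7).

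For the corollary, apply (6) with failure probability $c\delta/((k+2)\log^2(k+2))$ and sum over $k\ge0$. ∎

### A.4 Proof of Theorem 6

(i) At almost every point of the hyperplane $u_i=u_j$, the matrix has exactly $k$ distinct eigenvalues, all nonzero. There $Q_k$ is a squared Vandermonde determinant times a nonzero product. Thus $r_k$ is analytic nearby, and it vanishes at the point because the Krylov space is invariant.

Off the hyperplanes, $r_k\ne0$, since $\phi_k$ cannot have $k+1$ zeros. As a function of the normal coordinate $t=(u_i-u_j)/\sqrt2$, the residual therefore has an isolated zero. This gives $\liminf_{t\to0}|t|\gamma_k\ge1$.

The coordinate $t$ has distribution $\mathcal N(0,\sigma^2)$ and is independent of the orthogonal coordinates. Let $E_{ij}$ be the event that $u_i,u_j$ are the unique closest pair. Fatou's lemma gives
$$\liminf_{y\to\infty}y\,\mathbb P\big(E_{ij}\cap\{\gamma_k>y\}\big)\ge\frac{2}{\sigma\sqrt{2\pi}}.$$
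Summing over these $\binom{k+1}2$ disjoint events proves the claim.

(ii) Scaling $A$ does not change the residual, so let $u=e^{i\theta}$. Put $n'=n+1$ and assume $\sin(nn'\theta)\ne0$. The characteristic polynomial
$$\chi(\lambda)=(\lambda^n-u^n)(\lambda^{n'}-\bar u^{n'})$$
then has $k+1$ simple zeros $\lambda_j$.

By Lagrange interpolation, the only constraint on the values of $\phi_k$ at these zeros is $\sum_jc_j\phi_k(\lambda_j)=1$, where $c_j=-\chi(0)/(\lambda_j\chi'(\lambda_j))$. As in [12], Cauchy–Schwarz gives
$$\|r_k\|^{-2}=\sum_j|c_j|^2/|b_j|^2,$$
where $b_j$ are the coordinates of $b$ in an orthonormal eigenbasis.

In the first block, $|b_j|^2=1/n$ and $|c_j|=1/(n|\lambda_j^{n'}-\bar u^{n'}|)$. Since $n$ and $n'$ are coprime, this block contributes
$$\frac1{4n}\sum_{j=0}^{n-1}\frac1{\sin^2(n'\theta+\pi j/n)}=\frac{n}{4\sin^2(nn'\theta)}.$$
The second block similarly contributes $n'/(4\sin^2(nn'\theta))$. This proves the formula.

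For general $u$, it follows that $\gamma_k\ge nn'|\cot(nn'\theta)|/|u|$. The events $|\cot(nn'\theta)|\ge1$ and $|u|\le2\sigma$ are independent, and their intersection has probability $(1-e^{-2})/2>0.4$. ∎

### A.5 Proof of Theorem 7

**Step 1: bounded holomorphic maps.** Let $f\not\equiv0$ be a vector-valued holomorphic map on $|u|<10$ with $\|f\|\le1$. We claim that
$$\Big|\Big\{u\in[-1,1]:\frac{\|f'(u)\|}{\|f(u)\|}>y\log\frac e{\|f(u)\|}\Big\}\Big|\le\frac Cy. \tag{12}$$

Let $u_1$ maximize $\|f\|$ on $[-1,1]$, and put $L=\log(e/\|f(u_1)\|)$. With $g$ as in (10), set
$$h=g^*f,\qquad L_g=2+\log\frac{\max_{|u|\le9}|h(u)|}{|h(u_1)|}.$$
Cauchy's formula on $|u|=19/2$ gives $\mathbb E\max_{|u|\le9}|h|\le C$. Also $\mathbb E\log(1/|h(u_1)|)\le L+C$. Hence $\mathbb EL_g\le CL$.

We use Landau's lemma [17, §3.9, Lemma α]. Since $|h/h(u_1)|<e^{L_g}$ on $|u-u_1|\le8$, it states that
$$\Big|\frac{h'(u)}{h(u)}-\sum_j\frac1{u-z_j}\Big|\le CL_g\qquad(|u-u_1|\le2),$$
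where $z_j$ are the zeros of $h$ in $|u-u_1|\le4$. By Jensen's formula, there are at most $CL_g$ of them.

Thus (9) bounds the measure of $\{|h'/h|>Y\}\cap[-1,1]$ by $CL_g/Y$ for all $Y>0$. Taking expectations and using (10) bounds the measure of $\{\|f'\|>Y\|f\|\}\cap[-1,1]$ by $CL/Y$. Setting $Y=yL$ proves (12).

**Step 2: a lower bound on the determinant.** Fix $u\in[-1,1]$. Let $\varrho_j$ be the GMRES residual norm at step $j$, and let $W_j$ be the volume spanned by $r_0,\dots,A^{j-1}r_0$. The distance from $r_0$ to the span of $Ar_0,\dots,A^jr_0$ is $\varrho_j$. Since $\varrho_j$ is nonincreasing, we obtain
$$W_{j+1}\ge\varrho_j\kappa^{-j}W_j,\qquad W_k\ge\kappa^{-k(k-1)/2}\varrho_k^k.$$

For GMRES, $Q_k$ is the squared volume spanned by $Ar_0,\dots,A^kr_0$, so $Q_k\ge\kappa^{-2k}W_k^2$. For CG, $Q_k\ge\kappa^{-k}W_k^2$, and optimality in the energy norm gives $\|r_k\|^2\le\kappa\varrho_k^2$. In both cases,
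$$|Q_k|\ge\kappa^{-k(k+1)}\|r_k\|^{2k},\qquad \|P_k\|=|Q_k|\,\|r_k\|. \tag{13}$$

**Step 3: conclusion.** Extend the inner products in (3) holomorphically as $w_i(\bar u)^*A(u)^jr_0(u)$. They have modulus at most $1$, so $P_k$ and $Q_k$ are bounded by $(k+1)!$.

If either vanishes identically, there is nothing to prove. Otherwise, apply (12) to $P_k/(k+1)!$ and $Q_k/(k+1)!$ with $y=2C/\delta$. The result follows from (13) and
$$\gamma_k\le\|P_k'\|/\|P_k\|+|Q_k'/Q_k|.\qquad\blacksquare$$

### A.6 Proof of Lemma 9

List all monomials of degree $s$, including those with coefficient zero, and write
$$P(y)=\sum_a\prod_{i=1}^sh_{a,i}(y).$$
Here each $h_{a,i}$ is a coordinate of $y$, except that $h_{a,1}$ also carries the coefficient of monomial $a$.

Choose distinct positive integers $n_{a,i}$ and an integer $S$ with the following property. A sum of $s$ of the $n_{a,i}$, with repetitions allowed, equals $S$ exactly when it consists of all the entries of one row $a$.

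To see that such a choice exists, consider the rational vector space of arrays whose row sums are all equal. A selection of $s$ entries sums identically to this common value only if its multiplicities are constant along each row. It must then be a single row. Every other selection, and every equality of two entries, defines a proper subspace. Choose a positive rational array outside these finitely many subspaces and clear denominators.

Write $m=s(L+S)+t$ with $0\le t<s$, and define
$$h(\zeta)=\sum_{a,i}h_{a,i}(y)\zeta^{n_{a,i}},\qquad Vy=y_0+z^L(1-z)h(z^s).$$
For large $m$, this polynomial has degree at most $m$. Every coordinate of $y$ occurs as a coefficient of $h$, so $V$ is injective. Moreover,
$$\log(Vy)=\log y_0+\sum_{j\ge1}\frac{(-1)^{j-1}}{j\,y_0^j}\,z^{jL}(1-z)^jh(z^s)^j.$$

For large $L$, the terms with $j<s$ have degree at most $m$ and vanish at $z=1$, so $\mathcal S$ annihilates them. The terms with $j>s$ have order greater than $m$ and are also annihilated.

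Finally, $\mathcal S(f)$ is the coefficient of $z^m$ in $f/(1-z)$. Hence
$$\mathcal S\big(z^{sL}(1-z)^sh(z^s)^s\big)=[z^{sS+t}]\,(1-z)^{s-1}h(z^s)^s=(-1)^t\binom{s-1}{t}s!\,P(y).$$
Thus $\Psi(Vy)-\log y_0$ equals $P(y)/y_0^s$ times a nonzero constant. Dividing each $h_{a,1}$ by that constant finishes the proof. ∎

### A.7 Proof of Theorem 8

Constants in this proof may depend on the construction.

**Step 1: the restart map.** Let $A$ be multiplication by $1-z$. Give $\mathbb R^{m+1}$ the inner product $r^TH^{-1}r'$, where $H$ is positive definite and will be chosen below. The change of basis $H^{-1/2}$ turns this into standard GMRES for a matrix similar to $A$.

If $r(0)>0$, then $r$ is a cyclic vector, so no breakdown occurs. A cycle minimizes the norm over
$$\{qr:\deg q\le m,\ q(1)=1\}=\{v:\mathcal S(v/r)=1\}=\{v:\nabla\Psi(r)^Tv=1\}.$$
The next residual is therefore
$$\mathcal R(r)=\frac{H\nabla\Psi(r)}{\nabla\Psi(r)^TH\nabla\Psi(r)}. \tag{14}$$
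This map is positively homogeneous of degree one.

**Step 2: a chaotic potential.** Choose an integer $n\ge4\beta/\rho$, and choose $\eta>0$ with $(1+\eta^2)^{-1}=3\rho/4$. On $\mathbb C=\mathbb R^2$, with the real inner product, define
$$F(a)=a^n\big(1+\tfrac n2(1-|a|^2)\big).$$
For $|a|=1$, we have $F(a)=a^n$ and $DF(a)a=0$. The range of $DF(a)$ is therefore tangent to the unit circle. At the origin, $F$ vanishes to order $n\ge3$.

For $w\in\mathbb C^3$, with indices taken modulo $3$, set
$$\varphi(w)=\sum_i\langle w_{i+1},F(w_i)\rangle,\qquad g(w)=\frac{\nabla\varphi(w)}{1-\eta^2\langle w,\nabla\varphi(w)\rangle}.$$
Let $\Sigma_0$ be the union of the three circles on which one coordinate has modulus one and the other two vanish. At $w=(a,0,0)\in\Sigma_0$, direct differentiation gives
$$g(w)=\nabla\varphi(w)=(0,a^n,0),$$
$$Dg(w)v=\big(DF(a)^Tv_2,\ \ DF(a)v_1+\eta^2\langle a^n,v_2\rangle a^n,\ \ 0\big).$$
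Cyclic shifts of these formulas hold on the other circles.

Thus $g$ preserves $\Sigma_0$ and stretches its tangent vectors by $n$. Since the third component of $v'=Dg(w)v$ is zero, a second application gives $(0,0,DF(a^n)v_2')$. So, at points of $\Sigma_0$, the derivative of $g\circ g$ maps every vector to a tangent vector of $\Sigma_0$.

**Step 3: embedding the potential.** For all large $m$, Lemma 9 provides $V$ such that
$$\Phi(y_0,y'):=\Psi(V(y_0,y'))=\log y_0+\eta^2\varphi\big(y'/(\eta y_0)\big).$$
We have
$$\nabla\Phi(1,\eta w)=\big(1-\eta^2\langle w,\nabla\varphi(w)\rangle,\ \eta\nabla\varphi(w)\big). \tag{15}$$
Put $\iota(w)=V(1,\eta w)$ and $\Sigma=\iota(\Sigma_0)$. Let $\mathcal R_\varepsilon$ be the map (14) with $H=VV^T+\varepsilon I$. At $\varepsilon=0$,
$$\mathcal R_0(Vy)=V\nabla\Phi(y)/\|\nabla\Phi(y)\|^2.$$

On the affine hyperplane $r(0)=1$, write $\mathcal R_\varepsilon=\mu_\varepsilon G_\varepsilon$, where $\mu_\varepsilon$ is the constant coefficient of $\mathcal R_\varepsilon$. By (15), $\mu_0=3\rho/4$ on $\Sigma$. Both $\mu_\varepsilon$ and $G_\varepsilon$ are smooth in $(r,\varepsilon)$ near $\Sigma\times\{0\}$.

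The map $G_0$ takes values in the image of $\iota$, and $G_0\circ\iota=\iota\circ g$. Hence, for every $q\ge3$, the derivative of the iterate $G_0^q$ at points of $\Sigma$ has range tangent to $\Sigma$. It stretches tangent vectors by at least $cn^q$, with $c$ independent of $q$. Fix $q\ge3$ with $cn^q>2(n/2)^q$.

**Step 4: persistence.** We use the standard cone argument from hyperbolic dynamics. Extend the tangent line of $\Sigma$ continuously to a neighborhood, and take narrow closed cones around these lines. At points of $\Sigma$, the derivative $D(G_0^q)$ sends each cone onto the axis of the next and expands its vectors by more than $(n/2)^q$.

By compactness, there is a bounded neighborhood $U$ of $\Sigma$ such that, for all small $\varepsilon$:

- $D(G_\varepsilon^q)$ preserves the cones on $U$ and expands their vectors by at least $(n/2)^q$;
- $\rho/2\le\mu_\varepsilon\le\rho$ on $U$, and $DG_\varepsilon$ is bounded there.

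Taylor's formula and the tangency in Step 3 give
$$\operatorname{dist}(G_0^q(r),\Sigma)=O\big(\operatorname{dist}(r,\Sigma)^2\big).$$
We can therefore choose a thin open tube $U'$ around $\Sigma$ such that $G_0^q(\overline{U'})\subset U'$ and $G_0^j(\overline{U'})\subset U$ for $0\le j<q$. These inclusions persist for small $\varepsilon>0$. Fix such an $\varepsilon$ and drop it from the notation.

Every orbit starting in $U'$ now stays in $U$. At each point $r$ of such an orbit, the cone estimate gives
$$\|D(G^k)(r)\|\ge c\,(n/2)^k. \tag{16}$$
This is immediate when $q$ divides $k$. For other $k$, pass to the next multiple of $q$ and use the bound on $DG$.

**Step 5: conclusion.** Let $\mathcal B$ consist of the positive multiples of points in $U'$. The bound $\mu\le\rho$ gives $\|r_k\|\le C\rho^k\|b\|$, which proves convergence of the iterates.

At a point $r$ as in (16), the constant coefficient of $\mathcal R^k(r)$ is at least $(\rho/2)^k$. Dividing $\mathcal R^k$ by this coefficient gives $G^k$, whose values on the orbit are bounded. The quotient rule and (16) yield
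$$\|D(\mathcal R^k)(r)\|\ge c\,(\rho/2)^k(n/2)^k\ge c\,\beta^k.$$
The derivative $D(\mathcal R^k)$ is homogeneous of degree zero, so the same bound holds at every $r_T$. Finally,
$$J_{T,k}-A^{-1}=-A^{-1}D(\mathcal R^k)(r_T).\qquad\blacksquare$$

### A.8 Proof of Theorem 10

**Step 1: a chaotic scalar recursion.** Let $b,e_0,e_0',\dots,e_k,e_k'$ be an orthonormal basis. Define $f_0=e_0$ and
$$g_j=3f_j+\sqrt2\,\|f_j\|e_j',\qquad f_{j+1}=-8f_j+7\sqrt2\,\|f_j\|e_j'+\|f_j\|e_{j+1}.$$
The vectors $f_0,g_0,\dots,f_k,g_k$ form a basis of $b^\perp$. They satisfy
$$\frac{\langle g_j-tf_j,\ f_{j+1}\rangle}{\|g_j-tf_j\|^2}=\frac{8t-10}{(t-3)^2+2}=:\Theta(t). \tag{17}$$

The function $\mu(x)=(7-x)/(2+x)$ maps $[-1,1]$ onto $[2,8]$, and substitution shows that $\Theta(\mu(x))=\mu(2x^2-1)$. Set $t_0=u=\mu(\cos\theta)$ with $\theta\in[0,\pi]$, and set $t_{j+1}=\Theta(t_j)$. Then $t_j=\mu(\cos2^j\theta)$. Since $1\le|\mu'|\le9$ on $[-1,1]$,
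$$|dt_k/du|\ge2^k|\sin2^k\theta|/9. \tag{18}$$

**Step 2: a model iteration.** For small $\eta>0$, put $\varepsilon_j=\eta^{k+1-j}$. Define $A=I-E$ by
$$Eb=\varepsilon_0(g_0-uf_0),\qquad Ef_j=\varepsilon_jg_j,\qquad Eg_j=\varepsilon_{j+1}f_{j+1}\ \ (j<k),\qquad Eg_k=0.$$
This family is affine in $u$, and $E\to0$ as $\eta\to0$.

First run (4) with $(1-\lambda)^j$ in place of $\phi_j(\lambda)$. This gives $r_0=b$ and
$$s_j=Er_j,\qquad r_{j+1}=\omega_j(E-a_jI)s_j,\qquad a_j=1-\frac1{\omega_j}=\frac{\langle As_j,Es_j\rangle}{\langle As_j,s_j\rangle}.$$

We claim that $s_j$ is a nonzero multiple of a vector
$$g_j-t_jf_j+O(\eta)\ \in\ \mathcal W_j:=\operatorname{span}(f_0,g_0,\dots,f_j,g_j).$$
Here $k$ is fixed, and error terms are measured in $C^1[2,8]$. The claim is exact for $j=0$.

On $\mathcal W_j$, up to $O(\eta)$, the operators $E/\varepsilon_{j+1}$ and $E^2/\varepsilon_{j+1}^2$ send $g_j$ to $f_{j+1}$ and $g_{j+1}$ respectively, and annihilate the other basis vectors. If the claim holds for $j<k$, then (17) gives $a_j/\varepsilon_{j+1}=t_{j+1}+O(\eta)$. It follows that
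$$r_{j+1}\ \propto\ f_{j+1}-t_{j+1}(g_j-t_jf_j)+O(\eta),\qquad s_{j+1}\ \propto\ g_{j+1}-t_{j+1}f_{j+1}+O(\eta).$$
This proves the claim by induction.

In the basis $(f_{k-1},g_{k-1},f_k)$, the limiting direction of $r_k$ has the bounded coordinates $(t_kt_{k-1},-t_k,1)$. Up to a scalar, the Gram matrix of this basis is independent of $k$. The corresponding unit vector therefore moves with speed at least $c|dt_k/du|$.

Since $\gamma_k\ge\|(r_k/\|r_k\|)'\|$, inequality (18) allows us to fix $\eta$ so small that, on $[2,8]$,
$$\|E\|\le\tfrac12,\qquad \gamma_k\ge c\,2^k|\sin2^k\theta|-1. \tag{19}$$

**Step 3: the true BiCG polynomials.** For small $\tau>0$, enlarge the system to
$$A_\tau=A\oplus\operatorname{diag}(1-\tau,\dots,1-k\tau),\qquad b_\tau=b\oplus\tau\mathbf 1.$$
Because $E$ maps into $b^\perp$,
$$\langle b_\tau,A_\tau^ib_\tau\rangle=1+\tau^2\sum_{l=1}^k(1-l\tau)^i\qquad(i\ge0).$$
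These are the moments of a positive measure with $k+1$ atoms in $[1-k\tau,1]$, independent of $u$.

The BiCG polynomials $\phi_1,\dots,\phi_k$ are the orthogonal polynomials of this measure, normalized at zero. They exist without breakdown and have all their zeros in $[1-k\tau,1]$. Hence $\phi_j\to(1-\lambda)^j$ as $\tau\to0$.

By (4), the vectors $s_j,r_j$ and the scalars $\omega_j$ of BiCGStab converge in $C^1[2,8]$ to those of the model, which are all nonzero. For small $\tau$, BiCGStab therefore does not break down, $\|I-A_\tau\|\le1/2$, and the lower bound in (19) holds with $2$ in place of $1$.

Finally, $\theta$ has a density on the event $u\in[2,8]$. By the Riemann–Lebesgue lemma for periodic functions,
$$\mathbb P\big(u\in[2,8],\ |\sin2^k\theta|\ge\tfrac12\big)\longrightarrow\tfrac23\,\mathbb P(|u-5|\le3)>\tfrac12.$$
This proves the theorem for all large $k$. ∎
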